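# On Hyperproperty Verification and the Undecidability of Prophecy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyperLTL formulas with quantifier alternations can be verified by games in which the existential players build their traces step by step. Prophecies give these players information about the future. It is known that finitely many ω-regular prophecies suffice whenever the formula holds, and that one can decide whether a given family suffices. In this paper, we ask whether one can compute how many prophecies an instance needs, and show that one cannot. For a fixed ∀∃ formula, it is undecidable whether a single prophecy suffices, even on systems for which two one-step prophecies are known to suffice. This holds for every notion of prophecy from bounded lookahead to arbitrary functions. For every positive budget, the problem is decidable exactly for the prefixes in ∃\*∀\*. The optimum cannot be approximated within a factor below two or, if all prefixes are allowed, within an additive constant. For safety bodies and prophecies that may also inspect the past, we show that the problem is decidable for all prefixes, but Ackermann-hard for a fixed ∃∀∃ formula.

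## I. Introduction

In 1988, Abadi and Lamport [1] introduced *prophecy variables*, which let a step-by-step proof refer to choices that have not been made yet. They have since become a standard tool for verifying hyperproperties in logics such as HyperLTL [2]. As an example, take a system with two free bits $d^1,d^2$ and a flag $r$ that holds exactly at positions $2,4,6,\dots$, and consider

$$\forall\pi.\exists\pi'.\ \Box\Big(r_\pi\to\bigwedge_{j=1,2}\big(d^j_{\pi'}\leftrightarrow\bigcirc d^j_\pi\big)\Big).$$

A verifier who builds $\pi'$ while watching $\pi$ must predict two bits in every second step. The two prophecies $\bigcirc d^1_\pi$ and $\bigcirc d^2_\pi$ let her do so. But so does the single prophecy

$$(r_\pi\wedge\bigcirc d^1_\pi)\vee(\neg r_\pi\wedge\bigcirc\bigcirc d^2_\pi),$$

which uses the idle steps to deliver one of the bits early.

*Games and Prophecies.* Coenen et al. [3] used prophecies in game-based verification, and Beutner and Finkbeiner [4] proved ω-regular prophecies complete for ∀\*∃\* formulas. Beutner and Finkbeiner [5] later extended the game and its prophecies to all prefixes by means of partial information. Winter and Zimmermann [6] proved ω-regular prophecies complete for all prefixes. Since information in these games is hierarchical, one can decide whether a given family of prophecies suffices.

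*Prophecy Minimization.* Each prophecy variable doubles the state space of the system on which the game of [5] is played. It is therefore natural to ask: *given a system, a formula, and a budget $k$, do $k$ prophecies suffice?* The question is decidable for $k=0$. With ω-regular prophecies and no limit on their number, it is model checking and again decidable.

*Undecidability.* We show that it is undecidable for every fixed $k\ge1$, already for a fixed ∀∃ formula. From a two-counter machine we build a system with the following behavior. If the machine halts, then $k$ prophecies suffice, and they use no temporal operator other than $\bigcirc$. If it diverges, then $k+1$ are needed, even if prophecies are arbitrary functions of the entire run (Section IV).

*Partial Information.* A prophecy cannot refer to traces quantified later, and it is hidden from players quantified earlier. This lets us repeat the gap at every ∀∃ alternation, which rules out approximation within an additive constant. We also classify all prefixes, and show that saving one variable can increase the size of the prophecies beyond any computable bound (Section V).

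*Safety Bodies.* Our undecidable formula uses $\Diamond\Box$. For safety bodies we give a decision procedure for all prefixes, provided that prophecies may inspect the past. We prove Ackermann-hardness for this setting and also for LTL prophecies (Section VI).

All proofs are in the appendix.

## II. Preliminaries

*Kripke Structures.* As in [5], a Kripke structure $\mathcal K$ has finitely many states labeled with atomic propositions, a dedicated initial state, and a finite set $\mathbb D$ of directions that select successors. A path $\tau$ has the initial state at position $0$. In our constructions, this state has the empty label.

*HyperLTL.* A formula has the form $\varphi=Q_1\pi_1\dots Q_n\pi_n.\,\psi$. The quantifiers range over the traces of $\mathcal K$, and the body $\psi$ is an LTL formula over indexed propositions $a_{\pi_i}$. We write $\bigcirc,\Diamond,\Box,\mathcal W$ for next, eventually, globally, and weak until. A *safety body* is one recognized by a deterministic safety automaton.

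*The Verification Game.* The game of [5] has one player per quantifier. In round $t\ge1$, the players $i=1,\dots,n$ in turn choose the state $\tau_i(t)$. Player $i$ sees only what has been built of $\tau_1,\dots,\tau_i$. The existential players win if the resulting paths satisfy $\psi$. For ∀∃ formulas, we call the players refuter and verifier.

## III. Prophecies under a Budget

We define prophecies generally enough that our lower bounds do not depend on a syntax.

**Definition 1.** A *prophecy attached to* a universal index $i$ is a function $\xi(\tau_1,\dots,\tau_i,t)\in\{0,1\}$ of $i$ paths and a position $t\ge1$. Given a finite family of prophecies, an existential player $j$ additionally sees in round $t$ the values at positions $1,\dots,t$ of those attached to indices below $j$. The family is *sufficient* if the existential players have strategies such that every tuple of paths consistent with them satisfies $\psi$.

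We consider five classes of prophecies, each contained in the next.

- **NEXT:** the truth value at $t$ of an LTL formula whose only temporal operator is $\bigcirc$.
- **LTL:** the truth value at $t$ of an LTL formula, as in [5].
- **REG:** membership of the trace suffixes from $t$ in an ω-regular language, as in [4], [6].
- **MSO:** the truth value of a monadic second-order formula about the paths and the position $t$. These prophecies may inspect the past.
- **ALL:** arbitrary functions.

For LTL prophecies, sufficiency says that the existential players win the game with prophecy variables from [5]. There the universal players announce the values, and a false announcement loses, so only truthful plays matter. A sufficient LTL family proves $\mathcal K\models\varphi$ [5].

Sufficiency of a given MSO family is decidable. Truthfulness is an ω-regular condition, and ω-regular games with hierarchical information are decidable (see [5], [6]).

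**Definition 2.** The *prophecy number* $\mathrm{pn}_{\mathcal C}(\mathcal K,\varphi)$ is the least size of a sufficient family from the class $\mathcal C$, or $\infty$ if there is none.

Our lower bounds use a counting argument familiar from online algorithms with advice [12], [13]. A *predictor* is a deterministic procedure that receives, in round $t\ge1$, a bit vector $x_t$ and $k$ advice bits. It then guesses some bits of $x_{t+1}$, choosing which ones itself.

**Lemma 1.** *Let the $x_t$ be uniform and independent, and fix $t_0,N,q$. With probability at most $2^{kN-q}$, there is an advice sequence under which the predictor makes at least $q$ guesses in rounds $t_0,\dots,N$, all of them correct.*

## IV. Undecidability for ∀∃

Fix a budget $k\ge1$. The introductory example suggests viewing the prophecies as a channel carrying $k$ bits per round, whose unused capacity can be saved for later. We design a system in which the verifier's choices determine how many bits she must predict.

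### A. Control Words and Prices

Let $M$ be a deterministic two-counter machine started with both counters at zero. Its control graph has edges labeled with *operations* $\mathit{inc}_j,\mathit{dec}_j,\mathit{zero}_j$ for $j\in\{1,2\}$. Each location has one $\mathit{inc}_j$-edge, or one $\mathit{zero}_j$-edge and one $\mathit{dec}_j$-edge, or no edge (halt). Halting is $\Sigma^0_1$-complete [8].

Let $\Sigma$ consist of the six operations and two *separators* $\#_0,\#_1$. A *control word* is an infinite word

$$w=\#_1u_1\ \#_0u_2\ \#_1u_3\cdots$$

in which the separators alternate and each $u_i$ labels a path from the initial location. We call $\#_{i\bmod2}\,u_i$ the $i$th *block*. A word $u_i$ may be empty, and there may be a last, infinite block. A finite deterministic graph generates the control words.

Write $c_j(v)$ for the number of $\mathit{inc}_j$ in $v$ minus the number of $\mathit{dec}_j$. An *error* of $u_i$ is a prefix $v$ that ends in $\mathit{zero}_j$ with $c_j(v)\ge1$, or ends in $\mathit{dec}_j$ with $c_j(v)\le-1$. So $u_i$ is error-free exactly if it is a prefix of the computation of $M$.

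Give each operation weight $\mathrm{wt}=2$, and let $\mathrm{wt}(\#_b)=b$. The weight of a word is the sum over its letters.

**Definition 3.** The nondeterministic finite automaton $\mathcal N$ reads a control word and pays a *price* for each letter.

- At the separator of block $i$, it chooses a *loan bit* $e_i\in\{0,1\}$. We set $e_0=0$.
- At the same time, it may open one *audit* $\alpha\in\{c_1,c_2,-c_1,-c_2\}$. It may close the audit $c_j$ just after a letter $\mathit{zero}_j$, and the audit $-c_j$ just after a letter $\mathit{dec}_j$.
- The *base price* of a letter $a$ in block $i$ is
$$[a\text{ is a separator}]+8\,\mathrm{wt}(a)\,(e_{i-1}-e_i)-8\,\alpha(a),$$
where the last term is present only while an audit $\alpha$ is open. The automaton may pay any integer from the base price up to $24$.
- If a separator arrives while an audit is open, the automaton enters a sink in which every letter costs $24$.

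All prices lie in $[-24,24]$, and $\mathcal N$ can always read the next letter. Intuitively, every block incurs a fee, and there are two ways to recover it. An audit makes a profit if it closes on an error. A loan makes a profit if the next block is lighter than the current one. The refuter can deny both forever exactly if error-free blocks can grow forever, that is, if $M$ diverges.

### B. The System and the Formula

**Definition 4.** A path of $\mathcal K_M$ chooses a control word $w=w_1w_2\cdots$ and a run of $\mathcal N$ on it, letter by letter. Letter $w_f$ occupies *frame* $f$, which consists of the positions $24(f-1)+1,\dots,24f$. The propositions are as follows.

- The proposition $w_f\in\Sigma$ holds at the first position of frame $f$. No other proposition from $\Sigma$ holds in the frame, and none holds at its other positions.
- The *data bits* $d^1,\dots,d^{k+1}$ are chosen freely at every position $t\ge1$.
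- In a frame of price $z$, the *request* $r^1$ holds at the first $\min(24,24+z)$ positions, and $r^2$ at the first $\max(0,z)$ positions. The requests $r^3,\dots,r^{k+1}$ hold throughout.

A frame of price $z$ thus contains $24k+z$ requests. We use the body

$$\psi_k(\pi,\pi')=\Box\bigwedge_{a\in\Sigma}(a_\pi\leftrightarrow a_{\pi'})\ \wedge\ \Diamond\Box\bigwedge_{j=1}^{k+1}\Big(r^j_{\pi'}\to\big(d^j_{\pi'}\leftrightarrow\bigcirc d^j_\pi\big)\Big),$$

which does not depend on $M$. In the game for $\forall\pi.\exists\pi'.\psi_k$, the verifier must copy the control word, but she chooses her own run of $\mathcal N$. From some point on, she must predict all data bits that her run requests. The $k+1$ prophecies $\bigcirc d^j_\pi$ always suffice, since with them she can follow any run.

### C. Lower Bounds

If $M$ diverges, the refuter plays longer and longer prefixes of its computation. The fees then accumulate, and the requests exceed the capacity of the channel.

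**Lemma 2.** *Let $\sigma$ be a verifier strategy that reads $k'$ advice bits per round. Assume that $k'<k$, or that $k'=k$ and $M$ diverges. Then there is a path of $\mathcal K_M$ against which $\sigma$ violates $\psi_k$ under every advice sequence.*

### D. Saving a Prophecy

If $M$ halts, every control word has a cheap run. This alone is not enough, for two reasons. The run depends on the future, so the verifier must learn it through the same channel. Moreover, a prophecy in NEXT cannot see the past, so it does not know how far ahead of schedule the transmission is. We construct a schedule that the prophecy can compute from a bounded window of the future and that the verifier can compute from the past.

**Lemma 3.** *If $M$ halts, then $k$ prophecies from NEXT suffice for $\forall\pi.\exists\pi'.\psi_k$ on $\mathcal K_M$.*

## V. Prophecy Minimization Beyond ∀∃

Under partial information, different alternations cannot share the prophecies that our construction needs. This gives the main result.

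**Theorem 1.** *Let $k,m\ge1$, and fix a quantifier prefix in which the factor ∀∃ occurs at least $m$ times. There is a formula $\varphi$ with this prefix such that, for every machine $M$ and each of the five classes $\mathcal C$, we have $\mathcal K_M\models\varphi$ and*

$$\mathrm{pn}_{\mathcal C}(\mathcal K_M,\varphi)=\begin{cases}mk&\text{if }M\text{ halts},\\ m(k+1)&\text{otherwise.}\end{cases}$$

The prefixes without a factor ∀∃ are those in ∃\*∀\*, for which the game is complete without prophecies [5].

**Corollary 1.** *Fix a prefix, a budget $k$, and a class $\mathcal C$. Whether $\mathrm{pn}_{\mathcal C}(\mathcal K,\varphi)\le k$ is decidable if $k=0$ or the prefix lies in ∃\*∀\*. Otherwise it is undecidable, even for a fixed formula, and it is $\Sigma^0_1$-complete for $\mathcal C\ne\mathrm{ALL}$.*

**Corollary 2.** *Fix $m\ge1$ and a class $\mathcal C$. No algorithm returns a number in $[\mathrm{pn}_{\mathcal C},\,2\,\mathrm{pn}_{\mathcal C})$ on all instances with $m\le\mathrm{pn}_{\mathcal C}<\infty$. In particular, no algorithm achieves a constant additive error over all prefixes.*

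**Corollary 3.** *For $\forall\pi.\exists\pi'.\psi_1$, consider the systems $\mathcal K_M$ on which a single LTL prophecy suffices. No computable function of the size of $\mathcal K_M$ bounds the size of the smallest such prophecy, although the pair $\bigcirc d^1_\pi,\bigcirc d^2_\pi$ always suffices.*

## VI. Safety Bodies

### A. Decidability

The operator $\Diamond\Box$ lets the verifier wait until she has saved enough capacity. A safety body grants no such unbounded start. We can then track all possible advice histories at once, using the fact that having more histories in a state never hurts. Each alternation nests these collections more deeply, so we use better-quasi-orders to prove termination.

**Theorem 2.** *For formulas with a safety body and any prefix, $\mathrm{pn}_{\mathrm{MSO}}=\mathrm{pn}_{\mathrm{ALL}}$. Given $\mathcal K$, such a formula, and $k$, it is decidable whether this number is at most $k$.*

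Hence Theorem 1, which covers all five classes, has no analogue for safety bodies.

### B. Hardness

An existential player quantified first sees no other trace. Such a player can play a blind energy game in which the energy is saved channel capacity. Let

$$\varphi_{\mathrm{blind}}=\exists\pi_1.\forall\pi_2.\exists\pi_3.\ \Big(\bigwedge_{j=1,2}\big(r^j_{\pi_2}\to(d^j_{\pi_3}\leftrightarrow\bigcirc d^j_{\pi_2})\big)\Big)\ \mathcal W\ \neg(c_{\pi_1}\leftrightarrow c_{\pi_2}).$$

This formula has a safety body.

**Theorem 3.** *For $\mathcal C\in\{\mathrm{LTL},\mathrm{REG},\mathrm{MSO},\mathrm{ALL}\}$, deciding whether $\mathrm{pn}_{\mathcal C}(\mathcal K,\varphi_{\mathrm{blind}})\le1$ is Ackermann-hard.*

## VII. Related Work

*Prophecies for Hyperproperties.* The closest works are [4], [5], [6]. The completeness proofs in [4], [6] construct sufficient families and thereby bound the prophecy number from above. Kuske, Winter, and Zimmermann [7] apply prophecies to context-free hyperproperties. To our knowledge, the decidability of minimizing over all families for a given instance has not been studied.

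*Energy Games and One-Counter Nets.* Our audits are the known device for catching false counter tests with a single weight. Degorre et al. [9] use it for energy games with partial observation, and Almagor et al. [10] for universality of one-counter nets. In both settings, an unknown initial credit gives undecidability, while a fixed one gives an Ackermann-complete problem (see [10], [11]). This pattern inspired our results.

In those models, the counter is given and a run is chosen at no cost. Here the counter has to arise from the flow of information in a finite system, and the run has to be communicated by a formula that cannot see the past. The loans and the schedule of Lemma 3 address these points. Theorem 3 is a reduction from Pérez's result [11], and Theorem 2 follows the finite-tree method for well-structured systems [17].

*Lookahead and Advice.* In delay games, a player sees the opponent's next moves in full, and for ω-regular conditions the necessary lookahead is computably bounded [14], [15]. Our results show that no such bound exists when the lookahead must pass through one bit per round. Explorable automata [16] resolve nondeterminism with a fixed number of simultaneous runs, whereas $k$ prophecies multiply the number of available runs by $2^k$ in every round. A fixed number of advice bits per request is a standard model for online algorithms [12].

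## VIII. Conclusion and Future Work

A sufficient family of ω-regular prophecies can be computed for every true instance, but a smallest one cannot. Two questions remain open. For safety bodies with LTL or REG prophecies, we have proved Ackermann-hardness, but neither decidability nor undecidability. We also do not know whether the factor two in Corollary 2 can be attained, for example for MSO prophecies.

## Appendix A: Lower Bounds

**Proof of Lemma 1.** Fix one of the $2^{kN}$ advice sequences for the first $N$ rounds. Each guess concerns a uniform bit that is independent of everything the predictor has seen and of the bits guessed before. So the first $\lceil q\rceil$ guesses in rounds $t_0,\dots,N$ exist and are correct with probability at most $2^{-q}$. A union bound over the advice finishes the proof. ∎

**Proof of Lemma 2.** We first find a control word $w$ with the following property:

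(†) For every run of $\mathcal N$ on $w$, there are infinitely many $N$ such that positions $1,\dots,N$ contain at least $k'N+3\log_2N$ requests.

If $k'<k$, take $w=(\#_1\#_0)^\omega$. Every letter costs at least $-7$. For $N=24F$, there are thus at least $(24k-7)F\ge k'N+17F$ requests.

If $k'=k$ and $M$ diverges, let $u_i$ consist of the first $i$ operations of the computation. The block weights $v_i=2i+(i\bmod2)$ increase strictly. A run that enters the sink has a linearly growing total price and so satisfies (†).

In any other run, each audit $\alpha$ closes within its block, after some prefix $v$. There are no errors, so its contribution $-8\alpha(v)$ is nonnegative. The first $s$ blocks therefore cost at least

$$s+8\sum_{i\le s}v_i(e_{i-1}-e_i)=s+8\Big(\sum_{i<s}e_i(v_{i+1}-v_i)-e_sv_s\Big).$$

The bracket is nonnegative whenever $e_s=0$. If this happens only finitely often, the bracket is eventually constant. In both cases, the first $s$ blocks cost at least $s-O(1)$ for infinitely many $s$. They occupy $N=O(s^2)$ positions, and their number of requests is $kN$ plus their cost. This proves (†).

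Let the refuter follow $w$ with a fixed run and uniformly random data. Then $\sigma$ is a predictor whose guesses are its requested data bits. Let $E(t_0,N)$ be the event of Lemma 1 with $k'$ advice bits and $q=k'N+2\log_2N$. It has probability at most $N^{-2}$. By the Borel–Cantelli lemma and a countable union, there are data such that, for every $t_0$, only finitely many $E(t_0,N)$ hold.

Suppose that on these data some advice makes $\sigma$ satisfy $\psi_k$. Then the verifier follows a run on $w$, and all her guesses from some round $t_0$ on are correct. By (†), $E(t_0,N)$ holds for infinitely many $N$, a contradiction. ∎

## Appendix B: Saving a Prophecy

**Proof of Lemma 3.** We use the $k-1$ prophecies $\bigcirc d^j_\pi$ for $j\ge3$, and construct one more that serves both $d^1$ and $d^2$. Let $M$ halt after $T$ steps. Put $H=2T+3$ and $R=2T+2$.

*Step 1: The canonical run.* Call block $i$ *long* if $|u_i|>T$, and *short* otherwise. Its *head* consists of its separator and its first $\min(|u_i|,T+1)$ operations. Let $h_i\le H$ be the weight of the head. By parity, $h_i\ne h_{i+1}$. A long block has $h_i\ge H-1$ and has an error in its head. A short block always has a successor.

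The canonical run makes the following choices.

- In a long block, it sets $e_i=1$, opens the audit matching the first error, and closes it at that error. The audit contributes at most $-8$.
- In a short block, it opens no audit, and sets $e_i=1$ iff $h_{i+1}<h_i$.

It pays the base price inside heads and $0$ outside. The latter is allowed, because outside a head the base price is $16(e_{i-1}-1)\le0$. Let $z_f$ be its price for letter $f$.

The run has six possible choices at a separator, which we encode as a three-bit *announcement*. The *message* $m_f$ consists of the announcement, if $w_f$ is a separator, followed by the $24+z_f$ values of $\bigcirc d^1_\pi$ and $\bigcirc d^2_\pi$ that the canonical run requests in frame $f$, in a fixed order. Write $|m_f|=24+y_f$. The sum $Y_i$ of the $y_f$ over the head of block $i$ satisfies

$$Y_i\le4+8h_i(e_{i-1}-e_i)-8\,[\text{block }i\text{ is long}].\tag{1}$$

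*Step 2: Offsets.* Put $G_0=0$ and

$$G_i=\begin{cases}4+4(1-2e_i)h_i&\text{if block }i\text{ is short},\\-4H&\text{if block }i\text{ is long}.\end{cases}$$

We claim that for every block $i$,

$$G_{i-1}\le4(1-2e_{i-1})h_i.\tag{2}$$

This is clear for $i=1$. If block $i-1$ is long, it says $h_i\le H$. If block $i-1$ is short, it says $h_i\ge h_{i-1}+1$ when $e_{i-1}=0$, and $h_i\le h_{i-1}-1$ when $e_{i-1}=1$. Both hold by the choice of $e_{i-1}$.

Adding (1) and (2) gives

$$G_{i-1}+Y_i\le4+4(1-2e_i)h_i-8\,[\text{block }i\text{ is long}]\le G_i.\tag{3}$$

For a long block, the middle term is $-4(h_i+1)$, which is at most $-4H$.

For $f$ in the head of block $i$, define the *offset* $g_f$ as $G_{i-1}$ plus the sum of $y_{f'}$ over the earlier letters $f'$ of that head. Outside heads, put $g_f=-4H$. The offsets have three properties.

**(a)** *We have $g_f+y_f\le g_{f+1}$.* At the last letter of the head of block $i$, we have $g_{f+1}=G_i$, and (3) applies. Everywhere else, equality holds.

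**(b)** *For $f>R$, the values $g_f$ and $z_f$ and the announcement at $f$ are fixed functions of $w_{f-R}\cdots w_{f+R}$.* Letter $f$ lies in a head iff one of $w_{f-T-1},\dots,w_f$ is a separator. If none is, then $g_f=-4H$ and $z_f=0$. Otherwise let $w_s$ be the last one, starting block $i$.

The letters $w_{s-T-1},\dots,w_{s-1}$ show whether block $i-1$ is long, and give $h_{i-1}$ if it is short. The letters $w_s,\dots,w_{s+R}$ contain the head of block $i$ and, if that block is short, the head of block $i+1$. Together they determine $e_{i-1}$, $G_{i-1}$, $e_i$, and the audit.

In particular, there is an integer $B$, independent of $w$, with $|g_f|\le B$ for all $f>R$.

**(c)** *The letters $w_1,\dots,w_f$ and the announcements before $f$ determine $g_f$. Together with the announcement at $f$, if any, they determine $z_f$ and the canonical transition at $f$.* This is immediate from the definitions, since the first error of a block is recognized when it occurs.

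*Step 3: The prophecy.* Let $D=R+B+2$. For $f>R$, write $m_f$ on consecutive positions starting at

$$o_f=24(f-D)+g_f.$$

By (a) and the choice of $D$,

$$o_f+|m_f|\le o_{f+1}\le24(f-R-1).$$

So the messages do not overlap, and $m_f$ ends before frame $f-R$ begins. Let $\xi$ be true at a position $t\ge1$ iff a $1$ is written there.

A message $m_f$ can cover $t$ only if $t\le24(f-R-1)$ and $24f\le t+24D+B$. Every $f$ satisfying these inequalities exceeds $R$. Its window from (b) and its data lie within the positions $t,\dots,t+L$, where $L=24(D+R)+B$.

The labels at these positions reveal the frame boundaries. For each such $f$, they therefore determine $24f-t$, and by (b) also $o_f-t$ and $m_f$. Hence $\xi$ is a fixed function of the labels at $t,\dots,t+L$, independent of $t$. Such a function is a Boolean combination of formulas $\bigcirc^ja_\pi$, so $\xi$ belongs to NEXT.

*Step 4: The strategy.* Let $f_0=D+B+R$. Every $f'>f_0-R$ satisfies $f'>R$ and $o_{f'}\ge1$.

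When the verifier makes her first move in a frame $f\ge f_0$, she has seen $w_1,\dots,w_f$. These letters determine all announcements up to $f-R$. For $f'=f-R+1,\dots,f$ in turn, she uses (c) to compute $o_{f'}$, reads the announcement there if there is one, computes $z_{f'}$, and reads the rest of $m_{f'}$. All these positions lie in the past. So she knows $m_f$ and the canonical transition at $f$.

She always copies the control word. Until the first separator in a frame $f\ge f_0$, she takes no loans, opens no audits, and pays base prices. From that separator on, she makes the canonical choices and pays the canonical prices. This is allowed, because her preceding loan bit is $0$, which can only lower the base prices. If no such separator comes, the last block is infinite, and her price and the canonical price are both eventually $0$.

In either case she pays $z_f$ in all but finitely many frames. In those frames, $m_f$ answers her requests for $d^1$ and $d^2$. Hence $\psi_k$ holds. ∎

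## Appendix C: Arbitrary Prefixes

**Proof of Theorem 1.** Choose a set $I$ of $m$ indices $i$ with $Q_iQ_{i+1}=\forall\exists$. The pairs $\{i,i+1\}$ are disjoint. Let the body of $\varphi$ be $\bigwedge_{i\in I}\psi_k(\pi_i,\pi_{i+1})$.

Each pair can be played separately with $k+1$ prophecies from NEXT, and by Lemma 3 with $k$ if $M$ halts. This gives the upper bounds and shows $\mathcal K_M\models\varphi$.

For the lower bounds, take a sufficient family from ALL together with winning strategies. Suppose that the number $k'$ of prophecies attached to some $i\in I$ satisfies the hypothesis of Lemma 2.

We build a consistent tuple of paths in the order of the indices. At an existential index, the path is determined by the strategy, the earlier paths, and their prophecies. At a universal index other than $i$, choose any path.

On reaching $i$, the paths $\tau_1,\dots,\tau_{i-1}$ and all values of their prophecies are fixed. The strategy of player $i+1$ is then a verifier strategy that reads $\tau_i$ and $k'$ advice bits per round. Choose $\tau_i$ by Lemma 2. The completed tuple violates $\psi_k(\pi_i,\pi_{i+1})$, a contradiction.

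So every $i\in I$ carries at least $k$ prophecies, and at least $k+1$ if $M$ diverges. ∎

**Proof of Corollaries 1–3.** For $k=0$, solve the game without prophecies. The same works for prefixes in ∃\*∀\*, where no existential player sees a prophecy. In all other cases, Theorem 1 with $m=1$ gives $\Sigma^0_1$-hardness. For $\mathcal C\ne\mathrm{ALL}$, membership follows by enumerating families and testing each for sufficiency.

For Corollary 2, apply Theorem 1 with $k=1$. The returned number would be below $2m$ iff $M$ halts. For an additive error $c$, take $m>2c$.

For Corollary 3, a computable bound would leave finitely many LTL formulas to test, which would decide whether $M$ halts. ∎

## Appendix D: Safety Bodies

**Proof of Theorem 2.** Fix a number $k_i$ of prophecies for each universal index $i$. There are finitely many ways to distribute a budget, so it suffices to treat one.

We may let players and prophecies see directions instead of states: to translate back, fix one direction for each state and successor. Let $\mathcal A$ be the product of $n$ copies of $\mathcal K$ with a deterministic safety automaton for the body. It reads tuples of directions and has an absorbing state *bad*, which it avoids iff the body holds.

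For universal $i$, put $X_i=\mathbb D$ and $P_i=\{0,1\}^{k_i}$. For existential $i$, let both be singletons. Existential moves can be recomputed from the universal moves and advice of smaller index. So a strategy for player $i$ maps the length-$t$ prefixes of $x_1,p_1,\dots,x_i,p_i$ to a direction for round $t$. A sufficient family from ALL exists iff there are strategies with

$$\forall x_1\in X_1^\omega\ \exists p_1\in P_1^\omega\cdots\forall x_n\in X_n^\omega\ \exists p_n\in P_n^\omega:\ \mathcal A\text{ avoids bad}.\tag{4}$$

Indeed, the prophecies are exactly Skolem functions for the $p_i$.

*Configurations.* A *configuration* is a finite tree whose leaves all have depth $2n$ and are labeled with states of $\mathcal A$. Inner nodes are conjunctive at even depth and disjunctive at odd depth. The configuration is *safe* if it evaluates to true when exactly the leaves labeled *bad* are false. Let $C_0$ be a single branch labeled with the initial state.

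A *successor* of $C$ has as its nodes of depth $d$ the pairs $(v,a)$, where $v$ has depth $d$ in $C$, and $a$ is a tuple of letters from the first $d$ of the alphabets $X_1,P_1,\dots,X_n,P_n$. The parent of $(v,a)$ consists of the parent of $v$ and the tuple $a$ without its last letter.

To label the leaves, choose a direction at every node of depth $2i$, for each existential $i$. The label of a leaf $(v,a)$ is obtained from that of $v$ by reading the universal directions in $a$ and the directions chosen along its branch. Every configuration has finitely many successors.

Strategies correspond exactly to infinite successor sequences $C_0,C_1,\dots$, since the nodes of $C_t$ are the tuples of words of length $t$. The configuration $C_t$ is safe iff (4) holds for the first $t$ rounds.

Moreover, (4) holds iff all $C_t$ are safe. The plays that are safe for $t$ rounds form a decreasing sequence of clopen sets. Each quantifier preserves such sequences and commutes with their intersection, the existential one by compactness.

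*An order.* Write $C\preceq C'$ if there is a partial map $\eta$ from the nodes of $C'$ to those of $C$ such that:

- its domain contains the root and is closed under parents;
- it preserves the root, parents, and leaf labels;
- for conjunctive $v$ in the domain, all children of $v$ are in the domain;
- for disjunctive $v$ in the domain, every child of $\eta(v)$ is the image of a child of $v$.

Such maps compose, so $\preceq$ is a decidable quasi-order. If $\eta(v)$ is true, then so is $v$, by induction from the leaves. Hence safety is upward closed.

If $E$ is a successor of $C$, let each node $(v,a)$ with $v$ in the domain copy the direction chosen at $(\eta(v),a)$. However the other directions are chosen, this gives a successor $E'$ of $C'$ with $E\preceq E'$, witnessed by $(v,a)\mapsto(\eta(v),a)$.

We use the following facts about better-quasi-orders (bqos). Finite quasi-orders are bqos, extensions of bqos are bqos, and every bqo is a well-quasi-order. Over a bqo, finite sequences form a bqo under subsequence embedding [18]. Finite sets form a bqo when $U\le V$ means that every element of $V$ dominates an element of $U$ [19].

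For trees with disjunctive roots, $C\preceq C'$ holds if the list of immediate subtrees of $C$ embeds into that of $C'$. For conjunctive roots, it holds if every immediate subtree of $C'$ dominates one of $C$. By induction on the height, $\preceq$ is a bqo.

*The algorithm.* Explore all successor sequences of safe configurations from $C_0$. Cut a sequence as soon as $C_s\preceq C_t$ for some $s<t$, and accept iff a cut occurs. The search is finite by König's lemma. If (4) holds for some strategies, there is an infinite safe sequence, so the algorithm accepts.

Conversely, suppose that a cut $C_s\preceq C_t$ is witnessed by $\eta$. An existential player $i$ stores an index $l<t$ and a node of depth $2i$ in $C_l$. In each round, she moves to the node of $C_{l+1}$ given by the letters she sees, and plays the direction chosen there. On reaching $C_t$, she applies $\eta$ and continues in $C_s$. If $\eta$ is undefined, she plays a fixed direction forever.

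Applied to nodes of all depths, this rule defines a partial map from the actual configuration of these strategies to the current $C_l$. By the copying property and composition, the map witnesses that the actual configuration dominates $C_l$. So all actual configurations are safe, and (4) holds for finite-memory strategies.

For these strategies, the matrix of (4) defines an ω-regular relation, and so does every partially quantified version of it. Every ω-regular relation contains an ω-regular function with the same domain [20]. Applying this to $p_1,p_2,\dots$ in turn yields ω-regular Skolem functions. Their bits are MSO prophecies, with $k_i$ of them attached to index $i$. This proves both claims. ∎

**Proof of Theorem 3.** A blind energy game is a finite graph with an initial vertex and an initial credit. Its edges carry actions and integer weights, and every action is enabled at every vertex. An infinite action word *wins* if, on every path labeled with it, the credit plus each partial sum of weights is nonnegative. The existence of a winning word is Ackermann-hard [11, Section 4].

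At exponential cost, we may assume two actions, weights in $\{-1,0,1\}$, and credit $0$. To this end, spell out each action in binary using steps of weight $0$, and spread its weight monotonically over a fixed number of further steps. Supply the credit by an initial chain.

A path of $\mathcal K$ follows edges of the graph and chooses $d^1,d^2$ freely. The proposition $c$ shows the action, $r^1$ holds iff the weight is at most $0$, and $r^2$ holds iff it is $-1$. An edge of weight $x$ thus carries $1-x$ requests.

*Suppose that no word wins.* Player 1 sees no other path and no prophecy, so she produces a fixed action word. Some path with these actions has a negative sum after $N$ steps, and hence at least $N+1$ requests. Let player 2 follow it. By Lemma 1 with $q=N+1$, there are data on which player 3 errs under every one-bit advice sequence. Thus $\mathrm{pn}_{\mathrm{ALL}}>1$.

*Suppose that some word wins.* For each of its prefixes, record the least sum with which each vertex is reached, as a vector over $\mathbb N\cup\{\infty\}$. By Dickson's lemma, some vector is dominated by a later one. Repeating the factor between them gives, by monotonicity, an ultimately periodic winning word $\beta$. Player 1 plays $\beta$.

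The product of the graph with a lasso for $\beta$ has no reachable negative cycle. So there is a bound $B$ such that every factor of a path labeled with $\beta$ has weight at least $-B$.

Match a position $t$ of weight $+1$ with the first $t'>t$, if any, at which the weights of $t+1,\dots,t'$ sum to $-1$. As long as $\pi_2$ follows $\beta$, the word strictly between matched positions lies in the language $Y$ of words with total weight $0$ and all partial sums in $[0,B]$.

The bounded counter automaton for $Y$ is counter-free. A word of total weight $0$ acts idempotently, and a high power of any other word leads to the sink. Hence $Y$ is star-free, and so is the following property of $\pi_2$: "a letter of weight $+1$, then a word of $Y$, then a letter of weight $-1$, then a letter with $d^2$." Star-free ω-languages are LTL-definable [21], so let $\chi$ define this property. We use the single prophecy

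$$(r^1_{\pi_2}\wedge\bigcirc d^1_{\pi_2})\vee\chi.$$

At weight $+1$, player 3 pushes the prophecy bit onto a stack. At the other weights, she uses it as her value of $d^1$. At weight $-1$, she also pops a bit and uses it as her value of $d^2$.

As long as $\pi_2$ follows $\beta$, the stack is nonempty at every pop. The popped bit was pushed at the matched position, so it equals the current value of $\bigcirc d^2_{\pi_2}$. All requests are therefore answered correctly until the actions of $\pi_1$ and $\pi_2$ differ. Thus $\mathrm{pn}_{\mathrm{LTL}}\le1$. ∎
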